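# Economic MPC using a Cyclic Horizon: A Weaker Stability Condition and When It Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study economic model predictive control with a cyclic horizon for strictly dissipative systems, with terminal conditions imposed over one cycle. Wildhagen, Müller and Allgöwer proved asymptotic stability of the optimal set when the horizon is a multiple of the cycle length, the inputs are bounded, the terminal region is a neighborhood of the set, and the rotated terminal cost is minimal exactly on the set. For compact optimal sets, we show that the first two requirements can be dropped. For bounded inputs and under weak controllability, we then replace the last two by an open-loop condition: optimal predictions starting in the set stay there at zero rotated stage cost and end in local minimizers of the rotated terminal cost. Under the same assumptions, this condition is also necessary for stability of state and input, uniformly in the initial time and the choice of minimizers, in two cases. The first covers finite optimal sets from an explicit horizon on. The second covers all horizons when the optimal dynamics are deterministic and consist of finitely many recurrent orbit closures. In these ranges, a longer horizon can destroy stability but cannot create it. As an application, we obtain stability over a token-bucket network for every admissible horizon and initial bucket level.

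## 1 Introduction

Economic model predictive control (MPC) minimizes an operating cost that need not measure the distance to a set point. The best long-run behavior may then be a steady state, a periodic orbit or a more complicated motion. Strict dissipativity and suitable terminal conditions make the closed loop converge to this regime. Stability requires more, since a controller started in the regime may leave it in order to return at a place that the terminal cost prefers.

For steady states, stability was established in [3] with a terminal equality constraint and in [2] with a terminal region and cost. Periodic orbits with a prescribed phase are treated in [13], and general sets in [4, 10]. The recent work [9] admits periodic orbits that visit a state more than once. It assumes that the rotated terminal cost is constant on the orbit. All these results give sufficient conditions.

Cyclic horizons [7, 8] allow terminal regions to which the state returns only after $M$ steps. Wildhagen, Müller and Allgöwer [12] carried this idea over to economic MPC with a general optimal set. Their stability theorem [12, Theorem 3] is the starting point of this note. Besides dissipativity and the $M$-step terminal conditions, it needs a horizon divisible by $M$, a compact input set, a terminal region containing a neighborhood of the optimal set, and a rotated terminal cost whose minimizers are exactly that set. In their token-bucket application, stability is obtained only for such horizons and a restricted set of initial states. The later results [6, Theorem 1] and [11, Theorem 2] for this network concern convergence.

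We improve the theorem in three steps, stated here for a compact optimal set.

- Theorem 1 removes the divisibility and input compactness requirements. Its estimate is independent of the horizon and the initial time.
- Theorem 2 replaces the two requirements on the terminal ingredients by a condition on the open-loop problem, assuming compact inputs and weak controllability. The rotated terminal cost may now vary on the optimal set. For $M=1$, this also extends [9, Theorem 11].
- Theorem 3, the main result, shows that the new condition is necessary and sufficient for two classes of regimes. They include periodic orbits with distinct states and quasi-periodic tori for all horizons, and arbitrary finite sets from an explicit horizon on.

Examples show that the converse can fail for shorter horizons and outside these classes. We are not aware of an earlier characterization of this kind, even for $M=1$. The role of local minimizers resembles their role in the stability of gradient systems [1].

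Section 2 fixes the setting, and Section 3 collects the convergence properties we need. Sections 4 and 5 treat sufficiency and necessity. Sections 6 and 7 apply the results to periodic operation and to networked control.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\mathbb I_M$ for the residues modulo $M$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The distance from $x$ to the set $\bar{\mathbb X}$ introduced below is denoted by $|x|$. Local minimizers need not be strict and are understood relative to the domain of the function.

### 2.2 General Setup

Consider the system
$$x(k+1)=f(x(k),u(k)),\qquad (x(k),u(k))\in\mathbb Z\subseteq\mathbb X\times\mathbb U. \tag{1}$$
The sets $\mathbb X\subseteq\mathbb R^n$, $\mathbb U\subseteq\mathbb R^m$, $\mathbb Z$ and the terminal region $\mathbb X_f\subseteq\mathbb X$ are closed. The dynamics $f:\mathbb Z\to\mathbb X$, the stage cost $\ell:\mathbb Z\to\mathbb R$ and the terminal cost $V_f:\mathbb X_f\to\mathbb R$ are continuous. The best asymptotic average cost is $\ell^*_{av}$.

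An *$N$-plan from $x$* is a trajectory $(x_0,u_0,\dots,u_{N-1},x_N)$ of (1) with $x_0=x$ and $x_N\in\mathbb X_f$. It is *optimal* if it minimizes $\sum_{i<N}\ell(x_i,u_i)+V_f(x_N)$. Let $\mathcal X_N$ be the set of states that have an $N$-plan. As in [12], minima are assumed to be attained.

Given $\hat N\ge M\ge1$, the horizon at time $k$ is
$$N(k)=\hat N-(k\bmod M)\in\mathcal H:=\mathbb I_{[\hat N-M+1,\hat N]}.$$
A *closed-loop trajectory* starts at any time $k_0\ge0$ in $\mathcal X_{N(k_0)}$. At each time $k\ge k_0$, it applies the first input of some optimal $N(k)$-plan from $x(k)$. All choices of minimizers are allowed.

**Assumption 1.** There are a nonempty closed set $\bar{\mathbb X}\subseteq\mathbb X$, a continuous storage function $\lambda:\mathbb X\to[0,\infty)$ and $\rho\in\mathcal K_\infty$ such that, on $\mathbb Z$,
$$L(x,u):=\ell(x,u)-\ell^*_{av}+\lambda(x)-\lambda(f(x,u))\ge\rho(|x|).$$

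Put $\bar V_f:=V_f+\lambda$. From now on, the *cost* of a plan means its rotated cost
$$\sum_{i<N}L(x_i,u_i)+\bar V_f(x_N).$$
This differs from the original objective by $\lambda(x_0)-N\ell^*_{av}$, so the optimal plans are the same [2]. The minimal cost is denoted by $W_N(x)$, with $W_N=\infty$ outside $\mathcal X_N$ and $W_0=\bar V_f$ on $\mathbb X_f$.

The *optimal regime* is
$$\Pi:=\{(x,u)\in\mathbb Z:\ L(x,u)=0,\ f(x,u)\in\bar{\mathbb X}\}.$$
A trajectory *lies in $\Pi$* if all its state-input pairs do. All its states then belong to $\bar{\mathbb X}$.

**Definition 1.** The horizon $\hat N$ is *stabilizing* if $L(x(k),u(k))\to0$ along every closed-loop trajectory, and for every $\varepsilon>0$ there is $\delta>0$ such that every closed-loop trajectory satisfies
$$|x(k_0)|\le\delta\quad\Longrightarrow\quad L(x(k),u(k))\le\varepsilon\quad\text{for all }k\ge k_0. \tag{2}$$

**Remark 1.** Since $L\ge\rho(|x|)$, a stabilizing horizon makes $\bar{\mathbb X}$ asymptotically stable with region of attraction $\mathcal X_{\hat N}$ in the sense of [12]. Definition 1 adds uniformity in $k_0$ and takes the input into account. If $\bar{\mathbb X}$ and $\mathbb U$ are compact, one may equivalently replace $L$ by the distance of $(x,u)$ to $\Pi$, as in [9, Definition 10].

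## 3 Convergence

We use the terminal conditions of [12, Assumptions 2 and 3], together with a lower bound that is automatic for compact $\mathbb X_f$.

**Assumption 2.** The function $\bar V_f$ is bounded below. From every $x\in\mathbb X_f$ there is an $M$-plan with
$$\sum_{i<M}\ell(x_i,u_i)+V_f(x_M)\le V_f(x)+M\ell^*_{av}.$$

Concatenating such plans gives an infinite *terminal trajectory* from $x$. It satisfies $x_{jM}\in\mathbb X_f$ and
$$\sum_{i<jM}L(x_i,u_i)+\bar V_f(x_{jM})\le\bar V_f(x),\qquad j\ge0. \tag{3}$$
To *extend* a plan means to append whole cycles of the terminal trajectory from its last state. By (3), this does not increase the cost.

The next lemma is the argument behind [12, Theorem 1].

**Lemma 1.** Let Assumptions 1 and 2 hold. Then $W_{N+M}\le W_N$ for all $N\ge0$, the scheme is recursively feasible, and every closed-loop trajectory satisfies
$$W_{N(k+1)}(x(k+1))\le W_{N(k)}(x(k))-L(x(k),u(k)), \tag{4}$$
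$$\sum_{k\ge k_0}L(x(k),u(k))\le W_{N(k_0)}(x(k_0))-\inf\bar V_f. \tag{5}$$
In particular, $L(x(k),u(k))\to0$ and $|x(k)|\to0$.

*Proof.* Extension gives the first claim. Removing the first step from an optimal plan leaves an $(N(k)-1)$-plan whose cost is the right-hand side of (4). Since $N(k+1)$ equals $N(k)-1$ or $N(k)-1+M$, feasibility and (4) follow. Summing and using $W_N\ge\inf\bar V_f$ gives (5). ∎

For $M=1$, the following argument appears in [9, Proposition 12].

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $\bar{\mathbb X}$ be compact. Then $\bar V_f$ has a global minimizer. The terminal trajectory from any global minimizer lies in $\Pi$, and its states $x_{jM}$ are again global minimizers. In particular, all global minimizers belong to $\bar{\mathbb X}$.

*Proof.* For $x\in\mathbb X_f$, (3) implies $|x_{jM}|\to0$. A subsequence therefore converges to some $q\in\bar{\mathbb X}\cap\mathbb X_f$ with $\bar V_f(q)\le\bar V_f(x)$. Hence the minimum over this compact set is global. If $x$ is a global minimizer, (3) forces $L(x_i,u_i)=0$ for all $i$ and $\bar V_f(x_{jM})=\bar V_f(x)$ for all $j$. ∎

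## 4 Asymptotic Stability

By Lemma 1, only (2) remains to be decided. Assumptions 4 and 5b) of [12] read as follows.

- **(T1)** $\bar V_f\ge0$, and its zero set is $\bar{\mathbb X}$.
- **(T2)** There is $a>0$ with $\{x\in\mathbb X:|x|\le a\}\subseteq\mathbb X_f$.

We first keep these two conditions and remove the restrictions on $\hat N$ and $\mathbb U$.

**Theorem 1.** Let Assumptions 1 and 2, (T1) and (T2) hold. Suppose that $\bar V_f(x)\le\alpha(|x|)$ for $|x|\le a$ with some $\alpha\in\mathcal K_\infty$, which is automatic if $\bar{\mathbb X}$ is compact. Then every $\hat N\ge M$ is stabilizing. With $\sigma:=\alpha+\alpha\circ\rho^{-1}\circ\alpha$,
$$\sum_{k\ge k_0}L(x(k),u(k))\le\sigma(|x(k_0)|)$$
whenever $|x(k_0)|\le a':=\min\{a,\alpha^{-1}(\rho(a))\}$.

*Proof.* Let $|x|\le a'$. By (3) and (T1), the terminal trajectory from $x$ satisfies $\sum_{i\ge0}L(x_i,u_i)\le\alpha(|x|)$. Thus, for every $N$, whether or not it is a multiple of $M$,
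$$|x_N|\le\rho^{-1}(\alpha(|x|))\le a.$$
By (T2), the first $N$ steps form a plan. Its cost is at most $\alpha(|x|)+\alpha(|x_N|)$, so
$$W_N(x)\le\sigma(|x|)\qquad\text{for all }N\ge1,\ |x|\le a'. \tag{6}$$
Now apply (5). ∎

**Remark 2.** In [12, Lemma 2], the bound $\alpha$ is inferred from continuity. For unbounded $\bar{\mathbb X}$ it has to be assumed. Consider $x^+=(x_1,0,x_1x_2)$ on $\mathbb X_f=\mathbb R^3$, with $\ell=x_2^2+x_3^2$, $V_f=\ell+x_1^2x_2^2$ and $\bar{\mathbb X}=\mathbb R\times\{0\}^2$. All other hypotheses hold, but $(1/\delta,\delta,0)$ is mapped to a point at distance one from $\bar{\mathbb X}$.

We now give up (T1) and (T2).

**Assumption 3.** The sets $\bar{\mathbb X}$ and $\mathbb U$ are compact.

Under Assumption 3, the $N$-plans starting in a compact set form a compact set. Consequently, $W_N$ is lower semicontinuous, and it is bounded on bounded subsets of $\mathcal X_N$.

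**Assumption 4 (weak controllability).** For every $N\in\mathcal H$, we have $\bar{\mathbb X}\subseteq\mathcal X_N$. Moreover, if an $N$-plan in $\Pi$ leads from $p$ to $q$, then
$$\limsup_{j\to\infty}W_N(x^j)\le\bar V_f(q)$$
for every sequence $x^j\to p$ in $\mathcal X_N$.

**Remark 3.** Given Assumptions 1–3, each of the following implies Assumption 4.

a) For $N\in\mathcal H$, we have $\bar{\mathbb X}\subseteq\mathcal X_N$, and the value function restricted to $\mathcal X_N$ is continuous at the points of $\bar{\mathbb X}$. This holds under the assumptions of [9, Theorem 11].

b) (T1) and (T2) hold. This follows from (6).

c) (T2) holds, every $p\in\bar{\mathbb X}$ has an input with $(p,u)\in\Pi$, and every such input is admissible at all states near $p$. The inputs of a plan in $\Pi$ can then be reused from nearby states.

The condition that takes the place of (T1) is the following.

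> **(C$_N$)** Every optimal $N$-plan from a point of $\bar{\mathbb X}$ lies in $\Pi$ and ends in a local minimizer of $\bar V_f$.

**Lemma 3.** Let Assumptions 1–4 hold and let $N\in\mathcal H$. Suppose that $p\in\bar{\mathbb X}$ has an optimal $N$-plan in $\Pi$, and let $x^j\to p$ in $\mathcal X_N$. Then $W_N(x^j)\to W_N(p)$. Every sequence of optimal $N$-plans from the $x^j$ has a subsequence converging to an optimal $N$-plan from $p$.

*Proof.* Assumption 4 gives $\limsup W_N(x^j)\le W_N(p)$, and lower semicontinuity gives convergence. By compactness, a subsequence of the plans converges to a plan from $p$. Its cost is $W_N(p)$. ∎

**Theorem 2.** Let Assumptions 1–4 hold. If (C$_N$) holds for all $N\in\mathcal H$, then $\hat N$ is stabilizing.

*Proof.* The value function need not be constant on $\bar{\mathbb X}$, so a bound like (6) is not available. We instead follow an escaping trajectory backwards in time.

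*Step 1: every $p\in\bar{\mathbb X}$ is a local minimizer of $W_N$, for $N\in\mathcal H$.* Suppose that $x^j\to p$ and $W_N(x^j)<W_N(p)$. By Lemma 3, along a subsequence, optimal plans from $x^j$ converge to an optimal plan from $p$. Their last states $q^j$ converge to its last state $q$. By (C$_N$), for large $j$,
$$W_N(x^j)\ge\bar V_f(q^j)\ge\bar V_f(q)=W_N(p),$$
a contradiction.

*Step 2: no escape in bounded time.* Let $(x^j,u^j)$ be closed-loop trajectories and let $\tau_j$ be times with $|x^j(\tau_j)|\to0$. We claim that
$$L(x^j(\tau_j+i),u^j(\tau_j+i))\to0\qquad\text{for each fixed }i\ge0. \tag{7}$$
By Lemma 3, every subsequence has a further subsequence along which $N(\tau_j)$ is constant and the plans used at time $\tau_j$ converge to an optimal plan from $\bar{\mathbb X}$. This limit lies in $\Pi$. Hence (7) holds for $i=0$, and $|x^j(\tau_j+1)|\to0$. Induction proves the claim.

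*Step 3: no escape at all.* Suppose that (2) fails. Then there are $\varepsilon>0$, closed-loop trajectories $(x^j,u^j)$ and times $s_j\le t_j$ with
$$|x^j(s_j)|\to0,\qquad L(x^j(t_j),u^j(t_j))>\varepsilon.$$
By (7), $t_j-s_j\to\infty$. By Lemma 1, the states $x^j(k)$ and the values $W_{N(k)}(x^j(k))$ are bounded uniformly in $j$ and $k\ge s_j$. Passing to a diagonal subsequence, we may assume that $t_j\bmod M$ is constant and that, for every $i\ge0$,
$$x^j(t_j-i)\to y_i,\qquad W_{N(t_j-i)}(x^j(t_j-i))\to w_i.$$
No $y_i$ lies in $\bar{\mathbb X}$, since otherwise (7) would apply with $\tau_j=t_j-i$. From (4),
$$w_{i+1}\ge w_i+\rho(|y_{i+1}|)>w_i.$$
Thus $w_i$ increases strictly to a finite limit $w_\infty$, and $|y_i|\to0$.

Choose indices $i_\nu\to\infty$ for which $N(t_j-i_\nu)$ has one value $N$ and $y_{i_\nu}\to p\in\bar{\mathbb X}$. For each $\nu$, put $z_\nu:=x^j(t_j-i_\nu)$, with $j$ so large that
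$$\|z_\nu-y_{i_\nu}\|\le1/\nu,\qquad w_{i_\nu}-1/\nu\le W_N(z_\nu)<w_\infty.$$
Then $z_\nu\to p$, and Lemma 3 gives $W_N(p)=w_\infty$. So $W_N(z_\nu)<W_N(p)$ for all $\nu$, contradicting Step 1. ∎

**Remark 4.** Condition (C$_N$) holds whenever, from each point of $\bar{\mathbb X}$, some $N$-plan in $\Pi$ reaches a global minimizer of $\bar V_f$. Indeed, every optimal plan then has zero stage cost and ends in a global minimizer, which lies in $\bar{\mathbb X}$ by Lemma 2. Under (T1), the terminal trajectory provides such a plan for every $N$. Together with Remark 3, this shows that Theorem 2 contains [9, Theorem 11] and, for compact $\bar{\mathbb X}$, [12, Theorem 3].

## 5 Necessity of the Stability Condition

Condition (C$_N$) restricts whole predictions, whereas the controller applies only their beginning. A stable closed loop could therefore keep planning an excursion that it never carries out. We show that this does not happen for two classes of regimes.

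Let $\Omega:=\bar{\mathbb X}\times\mathbb I_M$. For $r\in\mathbb I_M$, let $N[r]$ be the element of $\mathcal H$ with residue $r$, and put
$$w(x,r):=W_{N[r]}(x).$$
We regard closed-loop trajectories as sequences $(x(k),r(k))$ with $r(k)=N(k)\bmod M$. The residue decreases by one in each step, and $w$ is nonincreasing by (4).

A *free step* leads from $(p,r)$ to $(f(p,u),r-1)$, where $(p,u)\in\Pi$. Let $\mathcal R(\omega)$ be the set reachable from $\omega\in\Omega$ in zero or more free steps. The two classes are as follows.

- **(F)** Only finitely many distinct sets $\mathcal R(\omega)$ occur. There is $N_*\ge M$ such that, for every $\omega$, each element of $\mathcal R(\omega)$ is reached in at most $N_*$ free steps.
- **(D)** For each $p\in\bar{\mathbb X}$, the set $\{f(p,u):(p,u)\in\Pi\}$ is a single point $F(p)$. The set $\bar{\mathbb X}$ is the union of the forward orbit closures of finitely many recurrent points of $F$. Here we put $N_*:=M$.

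A point $p$ is recurrent if $F^{k_j}(p)\to p$ for some $k_j\to\infty$.

Every finite $\bar{\mathbb X}$ satisfies (F), with $N_*=M\cdot\#\bar{\mathbb X}$. So does a target zone in which any two points can be joined within $\Pi$ in exactly $n_0\ge1$ steps, with $N_*=n_0+M-1$. Class (D) includes finite disjoint unions of steady states, periodic orbits with distinct states and quasi-periodic tori.

Assumptions 1–4 are in force in the next three lemmas. Applying (2) with $|x(k_0)|=0$ shows that a stabilizing horizon has the following property.

- **(I)** Every closed-loop trajectory starting in $\bar{\mathbb X}$ lies in $\Pi$.

**Lemma 4.** Suppose (I). Let $S\subseteq\Omega$ be such that closed-loop trajectories starting in $S$ stay in $S$ and keep $w$ constant. Then, for $(p,r)\in S$, every optimal $N[r]$-plan from $p$ is the beginning of a closed-loop trajectory. In particular, it lies in $\Pi$, and its last state $q$ satisfies $(q,0)\in S$ and $\bar V_f(q)=w(p,r)$.

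*Proof.* Put $N=N[r]$, and suppose that the first $i<N$ steps of the plan are closed-loop steps. They have zero stage cost, and $w(x_i,r-i)=w(p,r)$. The remaining $N-i$ steps thus form a plan of cost $w(x_i,r-i)$.

The current horizon $N[r-i]$ is congruent to $N-i$. It is at least $N-i$, since the horizon drops by at most one per step. Extend the remaining plan to this length. The cost does not increase, so the extension is optimal, and its first input is $u_i$. Hence the next step is also a closed-loop step, and induction proves the claim. ∎

**Lemma 5.** Suppose (I), one of (F) and (D), and $\hat N\ge N_*$. Then $w$ takes finitely many values on $\Omega$ and is constant along closed-loop trajectories in $\Omega$. Moreover,
$$W_N(p)=w(p,N\bmod M)\qquad\text{for }p\in\bar{\mathbb X},\ N\in\mathbb I_{[N_*-M+1,\hat N]}. \tag{8}$$
In case (D), also $\bar{\mathbb X}\subseteq\mathbb X_f$, and $\bar V_f$ takes finitely many values on $\bar{\mathbb X}$.

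*Proof.* Let $S\subseteq\Omega$ be nonempty, compact and closed under free steps. The lower semicontinuous function $w$ attains its minimum on $S$. By (I) and (4), the set of minimizers satisfies the hypothesis of Lemma 4. The minimum therefore equals $\bar V_f(q)$ for some $(q,0)\in S$ with $q\in\mathbb X_f$. Hence
$$w\ge h(S):=\min\{\bar V_f(q):(q,0)\in S,\ q\in\mathbb X_f\}\qquad\text{on }S. \tag{9}$$

*Case (F).* The set $S=\mathcal R(p,r)$ is compact, because $\Pi$ is compact and at most $N_*$ steps are needed. A point attaining $h(S)$ is reached by a $j$-plan in $\Pi$ with $j\le N_*$ and residue $r$.

Let $N$ be as in (8), with residue $r$. Then $j\le N\le N[r]$, so Lemma 1 and (9) give
$$h(S)\le w(p,r)\le W_N(p)\le W_j(p)\le h(S).$$
This proves (8) and shows that $w(\omega)=h(\mathcal R(\omega))$ takes finitely many values. A free step cannot enlarge $\mathcal R(\omega)$, so it cannot decrease $w$. By (4), $w$ is constant along closed-loop trajectories in $\Omega$.

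*Case (D).* The map $F$ has a compact graph and is therefore continuous. By (I), the closed loop on $\Omega$ is the map $G(p,r)=(F(p),r-1)$.

Let $p$ be one of the finitely many recurrent points in (D). Then $(p,r)$ is recurrent for $G$, for every $r$. This is classical [5], and we recall the reason. The residues $s$ for which $F^{k_j}(p)\to p$ along some $k_j\to\infty$ with $k_j\equiv s$ form a nonempty set. By continuity of $F$, this set is closed under addition, so it contains $0$.

Let $O$ be the forward orbit of $\omega=(p,r)$, and let $S$ be its closure. The finitely many sets $S$ obtained in this way cover $\Omega$. The sequence $w(G^k\omega)$ is nonincreasing, while recurrence and lower semicontinuity give $w(\omega)\le\lim_k w(G^k\omega)$. Thus $w$ has a constant value $c$ on $O$.

Apply Lemma 4 to $O$, starting from its points with residue $0$. It shows that $q\in\mathbb X_f$ and $\bar V_f(q)=c$ whenever $(q,0)=G^k\omega$ with $k\ge N[0]$. By recurrence, every tail of $O$ is dense in $S$. Hence the same holds for all $(q,0)\in S$, and $h(S)=c$.

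Finally, let $(p',r')\in S$ and let $N\le\hat N$ have residue $r'$. Following $F$ for $N$ steps gives a plan of cost $c$, so
$$c\le w(p',r')\le W_N(p')\le c.$$
All assertions follow. ∎

**Lemma 6.** Suppose (F) or (D), and let $\hat N\ge N_*$ be stabilizing. Then every $p\in\bar{\mathbb X}$ is a local minimizer of $w(\cdot,r)$, for every $r$.

*Proof.* By Lemma 5, Lemma 4 applies with $S=\Omega$. Hence Lemma 3 applies at every point of $\Omega$. Choose $\eta>0$ such that distinct elements of the finite set $\Lambda:=w(\Omega)$ are more than $2\eta$ apart.

There is $\varepsilon>0$ with the following property: for every closed-loop step from $(x,r)$ to $(x^+,r-1)$ with $|x|\le\varepsilon$, both $w(x,r)$ and $w(x^+,r-1)$ are within $\eta$ of the same element of $\Lambda$. To see this, suppose there were violating steps with $|x^j|\to0$. By Lemma 3, a subsequence converges to a closed-loop step in $\Omega$, and the two values of $w$ converge as well. Their limits agree by Lemma 5, a contradiction.

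Now fix $(p,r)\in\Omega$ and put $c=w(p,r)$. Let $x\in\mathcal X_{N[r]}$ be so close to $p$ that $w(x,r)$ is within $\eta$ of $c$ and, by stability, a closed-loop trajectory from $(x,r)$ satisfies $|x(k)|\le\varepsilon$ for all $k$. By induction, $w$ stays within $\eta$ of $c$ along this trajectory.

By Lemma 1, the trajectory has an accumulation point in $\Omega$. By Lemma 3, the limit of $w$ along the trajectory therefore belongs to $\Lambda$, and so it equals $c$. Since $w$ is nonincreasing, $w(x,r)\ge c$. ∎

We can now state the main result.

**Theorem 3.** Let Assumptions 1–4 hold, let (F) or (D) hold, and let $\hat N\ge N_*$. The following are equivalent.

a) $\hat N$ is stabilizing.

b) (C$_N$) holds for all $N\in\mathcal H$.

c) (C$_N$) holds for all $N\in\mathbb I_{[N_*-M+1,\hat N]}$.

*Proof.* Statement c) contains b), and b) implies a) by Theorem 2.

Assume a). Let $N$ be as in c), let $r$ be its residue, and take an optimal $N$-plan from $p\in\bar{\mathbb X}$ with last state $q$. By (8), its cost is $w(p,r)$, so its extension to length $N[r]$ is optimal. By Lemmas 4 and 5, this extension is the beginning of a closed-loop trajectory in $\Pi$ along which $w$ is constant. After $N$ steps the trajectory is at $(q,0)$. Hence
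$$w(q,0)=w(p,r)=\bar V_f(q).$$
For $y\in\mathbb X_f$ near $q$, Lemmas 1 and 6 now give
$$\bar V_f(y)=W_0(y)\ge w(y,0)\ge w(q,0)=\bar V_f(q).$$
This proves (C$_N$). ∎

For finite $\bar{\mathbb X}$, statement b) involves only finitely many open-loop problems and the behavior of $\bar V_f$ near finitely many points.

**Corollary 1.** Let Assumptions 1–3 hold, and let Assumption 4 hold for every horizon.

a) Under (F) or (D), if $\hat N\ge N_*$ is stabilizing, then so is every horizon in $\mathbb I_{[N_*,\hat N]}$.

b) Under (D) with connected $\bar{\mathbb X}$, a horizon is stabilizing if and only if (T1) holds after adding a constant to $V_f$.

*Proof.* Part a) follows from Theorem 3c) and Theorem 2. In b), sufficiency follows from Remark 4 and Theorem 2. Conversely, Lemma 5 and connectedness make $\bar V_f$ constant on $\bar{\mathbb X}$. By Lemma 2, its set of global minimizers is then exactly $\bar{\mathbb X}$. ∎

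**Remark 5.** The proof of necessity uses only (I) and the version of (2) with $|x(k)|$ in place of $L$. Suppose that every admissible transition between points of $\bar{\mathbb X}$ can also be made with $L=0$. Then invariance of $\bar{\mathbb X}$ implies (I) by optimality. In this case, Theorem 3 also characterizes uniform stability of the state alone.

The next two examples show that neither $\hat N\ge N_*$ nor the restriction on the regime can be omitted. Both have $M=1$ and $\lambda=0$, and both satisfy Assumptions 1–4.

**Example 1.** Let $\mathbb X=\mathbb U=\mathbb X_f=\bar{\mathbb X}=\{0,1,2,3\}$ and $f(x,u)=u$. The admissible transitions are $0\to1$, $1\to2$, $2\to3$ and $3\to3$ with $\ell=0$, and $1\to3$ with $\ell=1$. Put $V_f(3)=0$ and $V_f=2$ elsewhere. Then (F) holds with $N_*=3$.

For $\hat N=2$, the optimal plan from $0$ is $0\to1\to3$, so (C$_2$) fails. The optimal plan from $1$ is $1\to2\to3$. The costly transition is thus never applied, and $\hat N=N_*-1$ is stabilizing.

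**Example 2.** Let $\mathbb X=\mathbb X_f=\{(s,z):0\le z\le s\le1\}$, $\mathbb U=\{0\}$, and
$$f(s,z)=(s-z,\ \min\{\theta z,s-z\}),\qquad \ell=z,\qquad V_f=s.$$
Here $\bar{\mathbb X}=[0,1]\times\{0\}$ is a continuum of steady states. For every $\theta>0$ and every $N$, we have $W_N=s$, and (C$_N$) fails.

For $\theta=1/2$, every horizon is stabilizing. For $\theta=2$, none is: from $(1,z)$ with small $z>0$, the second coordinate doubles until it exceeds $1/4$. So for general regimes, stability is not determined by the costs, the value functions and the optimal plans from $\bar{\mathbb X}$.

## 6 Application: Periodic Operation

Let $\bar{\mathbb X}$ consist of distinct states $p_i$, indexed modulo $P$, and let $\Pi=\{(p_i,u_i)\}$ with $f(p_i,u_i)=p_{i+1}$. Then (D) holds. It was noted in [9] that phase-dependent terminal conditions may drive the state off such an orbit and back at another phase. We quantify this effect for cyclic horizons.

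Put $d:=\gcd(M,P)$ and $v_i:=\bar V_f(p_i)$. Consider a trajectory from $p_j$ with $\sum_{k\ge0}L<\infty$. Under Assumption 3, its state-input pairs converge to $\Pi$. Since $f$ is continuous and the $p_i$ are distinct, there is $t$ with
$$x(k)-p_{j+k+t}\to0.$$
Call $t\bmod d$ the *slip* of the trajectory. Let $D_s\in[0,\infty]$ be the infimum of $\sum L$ over all trajectories from the orbit with slip $s$. This quantity is analogous to the Peierls barrier of Aubry–Mather theory.

**Corollary 2.** In this setting, let Assumptions 1–3 and (T2) hold, and let Assumption 4 hold for every horizon.

a) If $d=1$, every $\hat N\ge M$ is stabilizing.

b) If some horizon is stabilizing, then $v_{i+d}=v_i$ for all $i$, and each $p_i$ is a local minimizer of $\bar V_f$.

c) Suppose the two conclusions of b) hold. If $v_i-v_{i+s}<D_s$ for all $i$ and all $s\in\mathbb I_{[1,d-1]}$, every $\hat N\ge M$ is stabilizing. If $v_i-v_{i+s}>D_s$ for some such pair, only finitely many horizons are stabilizing.

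*Proof.* a) By Lemma 2, some $p_i$ is a global minimizer of $\bar V_f$, and then so is every $p_{i+jM}$. As $d=1$, these points exhaust $\bar{\mathbb X}$. Hence (T1) holds up to a constant, and Theorem 1 applies.

b) Theorem 3c) gives (C$_M$). Each $p_{i+M}$ is therefore a local minimizer, and $v_{i+M}=W_M(p_i)\le v_i$. Summing over $i$ forces equality, so $v$ has period $d$.

c) Assume the first set of inequalities. An optimal $N$-plan from $p_j$ costs at most $v_{j+N}$. Continue it by the terminal trajectory, and let $s$ be the resulting slip. By (3),
$$\sum_{k\ge0}L(x_k,u_k)+v_{j+N+s}\le v_{j+N}.$$
If $s\ne0$, this gives $D_s\le v_{j+N}-v_{j+N+s}$, which is excluded. Hence $s=0$ and $\sum L=0$. Thus (C$_N$) holds for every $N$, and Theorem 2 applies.

If instead $v_i-v_{i+s}>D_s$, take a trajectory from some $p_j$ with slip $s$ and $\sum L<v_i-v_{i+s}$. For large $N$ with $j+N\equiv i\pmod P$, its first $N$ steps form a plan by (T2), and this plan costs less than $v_i$. The only $N$-plan in $\Pi$ from $p_j$ costs $v_i$. So (C$_N$) fails, and by Theorem 3 no $\hat N\ge N$ is stabilizing. ∎

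Condition (T1) requires all differences $v_i-v_{i+s}$ to vanish. Corollary 2 identifies, up to the case of equality, how large they may be if all horizons are to be stabilizing. The largest stabilizing horizon can indeed be finite and arbitrarily large.

**Example 3.** Fix an integer $T\ge3$ and put $\mu=2/(T+1)$. Consider $x^+=-x+u$ on $\mathbb R$ with $u\in[-\mu,\mu]$. Let $\bar{\mathbb X}=\{-1,1\}$, recall that $|x|$ is the distance to this set, and put
$$\ell=|x|^2+u^2,\qquad \mathbb X_f=\{x:|x|\le\mu\},\qquad V_f=2|x|^2+2T\,\mathbf 1_{\{x<0\}}.$$
Take $\lambda=0$ and $M=2$. From $x=\pm1+e\in\mathbb X_f$, the inputs $e,0$ verify Assumption 2. Assumption 4 follows from Remark 3c).

The sequence $(-1)^kx(k)$ moves by at most $\mu$ per step. A plan from $\bar{\mathbb X}$ can therefore end in a different component of $\mathbb X_f$ than the zero-input plan only if $N\mu\ge2-\mu$, that is, $N\ge T$. For $N<T$, the zero-input plan is the unique optimum, and (C$_N$) holds.

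For $N=T$, start at the point of $\bar{\mathbb X}$ whose zero-input plan ends at $-1$ and costs $2T$. Changing the component with inputs of magnitude $\mu$ costs at most $T(1+\mu^2)+2\mu^2<2T$. So (C$_T$) fails.

By Theorem 3, the stabilizing horizons are exactly $2,\dots,T-1$. By Remark 5, the instability for $\hat N\ge T$ affects the state itself.

## 7 Application: Control over Network

We return to the token-bucket problem of [12, Section 5], allowing a nonlinear plant as in [6]. The state $x=(x_p,u_s,\beta)$ consists of the plant state, the held input and the bucket level. The input $u=(u_c,\gamma)$ consists of a control value and a transmission decision $\gamma\in\{0,1\}$. With $u_p=\gamma u_c+(1-\gamma)u_s$,
$$x_p^+=f_p(x_p,u_p),\qquad u_s^+=u_p,\qquad \beta^+=\min\{\beta+g-\gamma c,\ b\}.$$
Here $f_p$ is continuous, $f_p(0,0)=0$, and $1\le g\le c\le b$ are integers. The constraints are $x_p\in\mathbb X_p$, $u_s,u_c\in\mathbb U_p$ and $\beta\in\mathbb I_{[0,b]}$, where $\mathbb X_p$ is closed and $\mathbb U_p\ni0$ is compact. The stage cost is $\ell=x_p^\top Qx_p+u_p^\top Ru_p$ with $Q,R>0$, and $M=\lceil c/g\rceil$.

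Let $\mathcal E\subseteq\mathbb X_p$ be a closed neighborhood of the origin, and let $V_p:\mathcal E\to[0,\infty)$ be continuous with $V_p(0)=0$. We assume that, from each $x_p\in\mathcal E$, some input held for $M$ steps respects the constraints, returns the plant to $\mathcal E$, and decreases $V_p$ by at least the accumulated stage cost. For linear plants, such ingredients are constructed in [12]. Put
$$\mathbb X_f=\big(\{0\}\times\{0\}\times\mathbb I_{[0,c-g-1]}\big)\cup\big(\mathcal E\times\mathbb U_p\times\mathbb I_{[c-g,b]}\big),\qquad V_f=V_p(x_p)+\varphi(\beta),$$
where $\varphi$ is nonincreasing. The choice $\varphi=0$ is that of [12], and [6] uses a positive multiple of $b^2-\beta^2$ to save tokens. The optimal set is $\bar{\mathbb X}=\{0\}\times\{0\}\times\mathbb I_{[0,b]}$, with $\ell^*_{av}=0$.

For $c>g$, condition (T2) fails. If in addition $\varphi$ is strictly decreasing, (T1) fails for every storage function. Indeed, the levels $b$ and $b+g-c$ lie on a closed trajectory in $\bar{\mathbb X}$ with $\ell=0$, along which any storage function is constant.

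**Corollary 3.** In this setting, every $\hat N\ge M$ is stabilizing. In particular, $\bar{\mathbb X}$ is asymptotically stable on the whole feasible set, for every initial bucket level.

*Proof.* With $\lambda=\frac12u_s^\top Ru_s$, we have
$$L=x_p^\top Qx_p+\tfrac12u_s^\top Ru_s+\tfrac12u_p^\top Ru_p.$$
Thus Assumptions 1 and 3 hold, and $\Pi$ is the zero set of $L$. For Assumption 2, do not transmit in the first part of $\mathbb X_f$. In the second part, transmit once and hold. Since $Mg\ge c$, the bucket level after $M$ steps is at least $\beta$ in both cases, so $\varphi$ does not increase.

Fix $N\ge1$ and $p=(0,0,\beta)$, and put $\beta_N=\min\{\beta+Ng,b\}$. Every plan from $p$ ends at a level of at most $\beta_N$, so it costs at least $\sum L+\varphi(\beta_N)$. The plan without transmissions costs exactly $\varphi(\beta_N)$. Hence all optimal plans lie in $\Pi$. Since $\beta$ is discrete, every point of $\bar{\mathbb X}$ is a local minimizer of $\bar V_f$. This proves (C$_N$).

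For Assumption 4, let $x\in\mathcal X_N$ be close to $p$. The trajectory without transmissions is admissible, and its plant states stay in $\mathcal E$ for $N$ steps. If $\beta_N\ge c-g$, it ends in $\mathbb X_f$. If $\beta_N<c-g$, no transmission is possible within the horizon. It is then the only admissible state trajectory, and it ends in $\mathbb X_f$ because $x\in\mathcal X_N$. In both cases its cost tends to $\varphi(\beta_N)=W_N(p)$ as $x\to p$. Theorem 2 completes the proof. ∎

## References

[1] P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 55(7):573–577, 2006.

[2] R. Amrit, J. B. Rawlings, and D. Angeli. Economic optimization using model predictive control with a terminal cost. *Annual Reviews in Control*, 35(2):178–186, 2011.

[3] D. Angeli, R. Amrit, and J. B. Rawlings. On average performance and stability of economic model predictive control. *IEEE Transactions on Automatic Control*, 57(7):1615–1626, 2012.

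[4] Z. Dong and D. Angeli. Analysis of economic model predictive control with terminal penalty functions on generalized optimal regimes of operation. *International Journal of Robust and Nonlinear Control*, 28(16):4790–4815, 2018.

[5] W. H. Gottschalk. Powers of homeomorphisms with almost periodic properties. *Bulletin of the American Mathematical Society*, 50:222–227, 1944.

[6] F. Jaumann, S. Wildhagen, and F. Allgöwer. Saving tokens in rollout control with token bucket specification. arXiv:1911.10847, 2019.

[7] M. Kögel and R. Findeisen. Stability of NMPC with cyclic horizons. In *Proc. 9th IFAC Symposium on Nonlinear Control Systems*, pages 809–814, 2013.

[8] M. Lazar and V. Spinu. Finite-step terminal ingredients for stabilizing model predictive control. In *Proc. 5th IFAC Conference on Nonlinear Model Predictive Control*, 2015.

[9] J. Mair, L. Schwenkel, M. A. Müller, and F. Allgöwer. On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation. arXiv:2604.12840, 2026.

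[10] T. Martin, P. N. Köhler, and F. Allgöwer. Dissipativity and economic model predictive control for optimal set operation. In *Proc. American Control Conference*, 2019.

[11] S. Wildhagen, F. Dürr, and F. Allgöwer. Rollout event-triggered control: reconciling event- and time-triggered control. arXiv:2108.02994, 2021.

[12] S. Wildhagen, M. A. Müller, and F. Allgöwer. Economic MPC using a cyclic horizon with application to networked control systems. arXiv:1902.08132, 2019.

[13] M. Zanon, L. Grüne, and M. Diehl. Periodic optimal control, dissipativity and MPC. *IEEE Transactions on Automatic Control*, 62(6):2943–2949, 2017.
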